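# The Multiscale Single-Index Model: Sharp Computational Thresholds at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Single-Index Model (MSIM) is a convolutional teacher with depth $K$, receptive field $d$ and input dimension $N=d^K$. We show that its computational sample threshold is $d^{k^\star/2}$, where $k^\star$ is the cost of a shortest path through the first two Hermite coefficients of the activation and of its square. Below the threshold, low-degree tests cannot distinguish the labels from noise. Above it, a polynomial-time algorithm learns the network to any accuracy. The bounds match up to a polylogarithmic factor per layer, apart from an extra $\sqrt d$ for learning in one explicit case. They are uniform in the depth, so they cover a large fixed $d$ with $K\to\infty$. Under explicit non-vanishing conditions, the threshold grows with depth as $N^{1/2}$, $N^{3/4}$ or $N$, whatever the information exponent of the activation. The last two regimes come from dependence between hidden features that a Gaussian approximation discards.

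## 1 Introduction

The price of efficient feature learning is well understood for shallow Gaussian targets. A single-index model in dimension $d$ needs about $d^{\max(1,k/2)}$ samples, where $k$ is the *generative exponent* of its link [4]. Multi-index models have an analogous theory [5, 6]. We ask what replaces this exponent when the target is deep.

The MSIM [3, 2, 1] is a natural place to ask. It composes $K$ single-index models, one for each spatial scale. Dai and Bruna [1] prove that online SGD on the squared loss learns it from $\widetilde O(d)$ samples when $K=2$. For fixed $K$, Bruna [2] obtains $\widetilde O(d^{K-1})$ samples for SGD on the correlation loss, and $\widetilde O(d^{\lceil K/2\rceil})$ for tensor unfolding. All these results assume a non-degenerate activation, $\mathbb E\phi'(G)\neq0$ for $G\sim N(0,1)$.

Three questions remain.

1. The model has only $Kd$ parameters. Must the sample size grow exponentially with $K$?
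2. What happens for a degenerate activation? The experiments in [1] show SGD stalling. Treating hidden features as jointly Gaussian suggests that information exponent $s\ge2$ costs $d^{(1+s+\dots+s^{K-1})/2}$ samples, which is doubly exponential in the depth.
3. What happens when $d$ is fixed and $K$ diverges? This regime is posed as open in [1].

We answer these questions for polynomial-time algorithms, with hardness in the low-degree sense. Each layer can pass the label's signal downwards in two ways, which cost $\sqrt d$ and $d$ respectively. The activation determines which choices can follow one another, and the cheapest sequence sets the threshold. Thus exponents add along the depth, and the Gaussian prediction above is wrong.

**Related Works.** Oymak and Soltanolkotabi [3] introduced the model and recovered its filters from the first Wiener chaos, up to a bias. Bruna [2] developed the comparison with Tensor PCA and an Edgeworth expansion of the chaos tensors, whose atoms involve entrywise powers of the filters. Our algorithm uses the entrywise square as a signal. Our lower bound refines the Lindeberg comparison of [1], making its error proportional to the dependence being measured. To our knowledge, no computational lower bound for the MSIM has been published. Algorithms for other hierarchical targets appear in [8, 9, 10]. Hermite coefficients of powers of the activation also define the noise sensitivity exponent of shallow models [7].

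Several tools are borrowed. Label transformations come from [4], and samplewise low-degree tests from [11]; see [12] for background. Unbalanced unfoldings reach the Tensor PCA threshold in [13], and our power iteration follows [14]. Integration by parts on a smooth component of a law is used in [15].

**Notation.** $G$ is standard Gaussian, $\mathrm{He}_1(x)=x$ and $\mathrm{He}_2(x)=x^2-1$. We write $\operatorname{dist}_\pm(u,v)=\min_\pm\|u\pm v\|$.

## 2 The Multiscale Single-Index Model

Let $Z^{(0)}=X\in(\mathbb R^d)^{\otimes K}$ have independent $N(0,1)$ entries, and let $\Theta=(\theta_1,\dots,\theta_K)$ be unit vectors. For $1\le r\le K$ and $j\in[d]^{K-r}$, set
$$Y^{(r)}_j=\sum_{i=1}^d\theta_r(i)Z^{(r-1)}_{i,j},\qquad Z^{(r)}_j=\phi_r(Y^{(r)}_j),\qquad \phi_r=\frac{\phi-\mu_r}{s_r}.$$
The label is
$$y=f_\Theta(X)+\sigma W,\qquad f_\Theta(X)=\psi(Y^{(K)}),$$
with independent noise $W\sim N(0,1)$ and $\sigma\ge0$. The learner knows $\phi,\psi,\sigma$.

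Here $\mu_r$ and $s_r$ are the mean and standard deviation of $\phi(Y^{(r)}_j)$. This standardization stops the law of a unit from drifting at large depth. The model of [1, 2] has $\mu_r=0$ and $s_r=1$, and is covered by Proposition 3.2.

**Assumption 2.1 (Regularity).** The functions $\phi$ and $\psi$ are smooth, with bounded derivatives of every positive order. The link $\psi$ is bounded, $\mathbb E\phi(G)=0$, and $\mathbb E\phi(G)^2=1$.

**Assumption 2.2 (Incoherence).** The filters are *$L$-flat*: $\|\theta_r\|_\infty\le L/\sqrt d$ and $|\sum_i\theta_r(i)|\le L$ for all $r$.

Uniformly random filters are $L$-flat with probability at least $1-2K(d+1)e^{-L^2/2}$. One may think of $L=\log d$.

## 3 Main Result

### 3.1 Setup

Define
$$t_{ab}=\mathbb E[\phi(G)^a\,\mathrm{He}_b(G)],\qquad \zeta_b=\mathbb E[\mathrm{He}_b(G)\mid\psi(G)].$$
A word $a_1\cdots a_K\in\{1,2\}^K$ is *admissible* if $\zeta_{a_K}\not\equiv0$ and $t_{a_{r+1}a_r}\ne0$ for all $r<K$. The *multiscale generative exponent* is
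$$k^\star=\min\{a_1+\dots+a_K:\ a\text{ admissible}\}.$$
Put $\ell=1$ if $\zeta_1\not\equiv0$, and $\ell=2$ if $\zeta_1\equiv0\not\equiv\zeta_2$. We assume that $\ell$ is defined and that one of the following rows applies.

| Row | Conditions | Optimal word | $k^\star$ |
|---|---|---|---|
| 1 | $t_{11}\neq0$, $\ell=1$ | $1\cdots1$ | $K$ |
| 2 | $t_{11}t_{21}\neq0$, $\ell=2$ | $1\cdots12$ | $K+1$ |
| 3 | $t_{11}=0$, $t_{12}t_{21}\ne0$ | alternating, ending in $\ell$ | $\lfloor(3K+\ell-1)/2\rfloor$ |
| 4 | $t_{11}=t_{21}=0$, $t_{12}t_{22}\ne0$ | $2\cdots2\ell$ | $2K-2+\ell$ |
| 5 | $t_{11}=t_{12}=0$, $t_{21}t_{22}\ne0$, $\zeta_2\not\equiv0$ | $12\cdots2$ | $2K-1$ |
| 6 | $t_{11}=t_{12}=t_{21}=0$, $t_{22}\ne0$, $\zeta_2\not\equiv0$ | $2\cdots2$ | $2K$ |

Row 1 is the non-degenerate setting of [1, 2]. With $\psi=\tanh$ and $\phi$ normalized, it contains GELU and $\tanh$. Row 3 contains $\cos x+\sin x-e^{-1/2}x$, and row 4 contains $\cos x$. Rows 5 and 6 allow arbitrarily large information exponents.

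For the lower bound, fix $\Theta$ and consider two laws for $n$ samples.

- Under $\mathbb P$, the entries of each filter are permuted uniformly and independently. All samples come from the resulting network.
- Under $\mathbb Q$, inputs and labels are independent, with the same marginals as under $\mathbb P$. These marginals do not depend on the permutations.

Let $\mathcal V_D$ be the span of the functions in $L^2(\mathbb Q)$ that depend on at most $D$ samples. It contains every polynomial of degree at most $D$.

**Theorem 3.1.** There are $c,C,d_0>0$, depending only on $\phi,\psi,\sigma$, such that the following holds for all $d\ge d_0$, $K\ge2$, $\log d\le L\le d^c$, $\varepsilon\in(0,1/2)$, and all $L$-flat $\Theta$.

1. *Lower bound.* If $\sigma>0$, $D\geq1$ and $n\le\varepsilon(LD)^{-CK}d^{k^\star/2}$, then every $V\in\mathcal V_D$ satisfies
$$|\mathbb E_{\mathbb P}V-\mathbb E_{\mathbb Q}V|^2\le2\varepsilon\operatorname{Var}_{\mathbb Q}V.$$
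2. *Testing.* With $\varepsilon^{-C}L^{CK}d^{k^\star/2}$ samples, a test distinguishes $\mathbb P$ from $\mathbb Q$ with error probability at most $\varepsilon$.
3. *Learning.* With the same number of samples, multiplied by $\sqrt d$ if the optimal word is $12\cdots2$, an algorithm achieves the following with probability at least $1-\varepsilon$. It lists at most $2^K$ networks, one of which has $\max_r\|\hat\theta_r-\theta_r\|\le\varepsilon$. It selects from this list a predictor with $\|\hat f-f_\Theta\|_{L^2}\le\varepsilon$.

Both algorithms run in time $\mathrm{poly}(N,1/\varepsilon)$.

**Proposition 3.2.** For fixed $K$, Theorem 3.1 also holds for the model with $\mu_r=0$ and $s_r=1$. The constants may then depend on $K$, and the accuracy in part 3 becomes $\varepsilon+L^Cd^{-1/2}$.

Some remarks on these statements:

- *On the three regimes.* We have $|k^\star/2-\alpha K|\le1/2$, with $\alpha=1/2$ in rows 1–2, $\alpha=3/4$ in row 3, and $\alpha=1$ in rows 4–6. If $L,D=d^{o(1)}$, the threshold is $N^{\alpha+o(1)}$ as $d,K\to\infty$ at any relative speed.
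- *On the statistical-computational gap.* Exhaustive search learns to constant accuracy from $\widetilde O(K^2d)$ samples (Appendix C.4). Any learner gives a test through its held-out error, so part 1 is evidence of a gap for learning. In row 1 the gap opens at $K=3$. The near-linear rate of [1] therefore stops at depth two for reasons independent of the loss function.
- *On fixed receptive fields.* Given $\gamma>0$, take $d$ large and fixed, and $L,D\le d^{c'\gamma}$ with $c'$ small. The factors $L^{CK}$ and $(LD)^{CK}$ are then at most $N^\gamma$ for every $K$. A bounded $D$ is natural here, since $(d!)^K\le N^d$ permutations can be enumerated in polynomial time.

### 3.2 Main Elements of the Proof

**Two ways through a layer.** For $Y=\sum_i\theta_iZ_i$ and smooth $g$,
$$\mathbb E[g(Y)\mid Z_i]\approx\text{const}+\theta_i\,\mathbb Eg'(G)\,Z_i+\tfrac12\theta_i^2\,\mathbb Eg''(G)\,Z_i^2 .$$
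The linear term has unknown signs. It adds one mode to a Tensor PCA problem, at cost $\sqrt d$. The quadratic term has the same sign for all $i$, so it can be pooled over $i$ without knowing $\theta$, at cost $d$. The layer below then receives $\phi$ or $\phi^2$ in place of $g$. This explains admissibility.

**Lower bound.** We run two permuted networks on the same input and track the difference between the joint law of their units and the product of its marginals. A Lindeberg expansion gives a recursion for this difference. It loses neither derivatives nor moments, so it can be iterated to any depth.

**Upper bound.** We learn the filters from the bottom up, pooling the layers with letter 2 and unfolding those with letter 1. Errors may grow exponentially with depth, so the $d^{-1/2}$ bias of a Gaussian approximation is unaffordable. We remove it by randomly marking entries so that marked values have an exactly known density. This gives a linear equation that the filter solves exactly.

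## 4 Conclusions and Future Directions

Four Hermite coefficients of $\phi$ and $\phi^2$, together with the output link, determine the low-degree threshold of the MSIM at every depth, and efficient algorithms attain it.

The lower bound concerns low-degree tests with noisy labels. It is not a proof against all polynomial-time algorithms. The table omits links with $\zeta_1\equiv\zeta_2\equiv0$ and cases where a further coefficient vanishes, such as an even $\phi$ with $t_{22}=0$, or an odd non-degenerate $\phi$ with an even link. For the word $12\cdots2$ we leave a factor $\sqrt d$ between testing and learning. Finally, our algorithm is layerwise and spectral, and we do not know whether joint gradient training reaches the threshold.

# Appendix

## A Conventions

Put $\eta=d^{-1/2}$. Constants $c,C$ depend only on $\phi,\psi,\sigma$, never on $K$. **Both $A\lesssim B$ and $A=O(B)$ mean $|A|\le L^CB$.** We take $d_0$ large and the exponent in $L\le d^c$ small. Then $L$ exceeds each constant that occurs, and each $O(\eta)$ quantity is as small as needed.

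For $F$ on $\mathbb R$ or $\mathbb R^2$, define
$$\|F\|_*=\max_{|\alpha|\le7}\sup_x\frac{|\partial^\alpha F(x)|}{(1+|x|)^7}.$$
An $O(\cdot)$ term that is a function is measured in this norm. With $G,G'$ independent, write
$$\langle g\rangle_a=\mathbb Eg^{(a)}(G),\qquad\langle F\rangle_{ab}=\mathbb E\,\partial_1^a\partial_2^bF(G,G').$$
Gaussian integration by parts gives $\langle\phi^a\rangle_b=t_{ab}$.

By Lemma D.3, all hidden units have uniformly bounded moments of order 32, and $|\mu_r|+|s_r-1|\lesssim\eta$. Since $\phi$ has bounded derivatives,
$$\|F\circ\phi_r\|_*\le C\|F\|_*,\qquad\|\phi_r^a-\phi^a\|_*\lesssim\eta\quad(a\le4),\tag{1}$$
where $\phi_r$ acts coordinatewise.

## B Proof of the Lower Bound

### B.1 Dependence Through One Layer

Let $\Theta,\Theta'$ be two permuted versions of the teacher. They share the functions $\phi_r$. Let $Y_r,Y_r'$ be corresponding units of layer $r$, computed from the same input, and let $Y_r''$ be an independent copy of $Y_r'$. Define
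$$\Delta_r(F)=\mathbb EF(Y_r,Y_r')-\mathbb EF(Y_r,Y_r''),\qquad\|\Delta_r\|=\sup_{\|F\|_*\le1}|\Delta_r(F)|\le C.$$
Let $\Lambda_r\ge1$ be the least number such that, for all $j\le d$,
$$\Big|\sum_{i\le j}\theta_r(i)^a\theta_r'(i)^b\Big|\le\Lambda_r\eta^{a+b-1}\qquad(\min(a,b)=1,\ a+b\le4).\tag{2}$$
Write $\langle F\rangle_+=|\langle F\rangle_{12}|+|\langle F\rangle_{21}|+|\langle F\rangle_{22}|$.

**Lemma B.1 (One-layer recursion).** Let $1\le r<K$, $c_{ab}=\Delta_r(\phi_r^a\otimes\phi_r^b)$ and $c_*=\max_{a+b\le5}|c_{ab}|$. If $\|F\|_*\le1$, then
$$|\Delta_{r+1}(F)|\lesssim\Lambda_{r+1}\Big[\eta|c_{11}||\langle F\rangle_{11}|+\eta^2c_*\langle F\rangle_++(\eta+|c_{11}|)\big(\eta|c_{11}|+\eta^2c_*+\eta^3\|\Delta_r\|\big)\Big].$$

*Proof.* Write $\theta,\theta'$ for the filters of layer $r+1$. Then $(Y_{r+1},Y'_{r+1})=\sum_i(\theta_iZ_i,\theta_i'Z_i')$, with i.i.d. centered pairs $(Z_i,Z_i')$.

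In hybrid $i$, the first $i$ pairs keep their joint law and the others have independent coordinates. Let $e_i(F)$ be the expectation of $F$ at the sum in hybrid $i$. Let $R_i\in\mathbb R^2$ be that sum without its $i$th term. Then
$$\Delta_{r+1}(F)=\sum_i(e_i-e_{i-1})(F)=\sum_i\Delta_r(F_i\circ\phi_r),\qquad F_i(z,z')=\mathbb EF\big(R_i+(\theta_iz,\theta_i'z')\big).$$
Expand $F_i$ to degree five by Lemma D.1. The functional $\Delta_r$ vanishes on functions of one variable. With (1), this gives
$$\Delta_{r+1}(F)=\sum_{\substack{a,b\ge1\\a+b\le5}}\frac{c_{ab}}{a!\,b!}\sum_i\theta_i^a(\theta_i')^b\,\mathbb E\,\partial_1^a\partial_2^bF(R_i)+O(\eta^4\|\Delta_r\|).\tag{3}$$
The terms with $a+b=5$ contribute $O(\eta^3c_*)$.

For $a+b\le4$, the function $H=\partial_1^a\partial_2^bF$ has three further controlled derivatives. Lemma D.2 gives
$$\mathbb EH(R_i)=e_i(H)+O(\eta^2),\qquad e_0(H)=\langle F\rangle_{ab}+O(\eta),\qquad\sum_i|(e_i-e_{i-1})(H)|\lesssim|c_{11}|+\eta.$$
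Let $P_{ab}$ be the largest absolute partial sum of $\theta_i^a(\theta_i')^b$. Summation by parts bounds the inner sum in (3) by
$$O\big(P_{ab}\,(|\langle F\rangle_{ab}|+\eta+|c_{11}|)+\eta^{a+b}\big).$$
By (2) and flatness, $P_{11}\le\Lambda_{r+1}\eta$, while $P_{12},P_{21},P_{22}\lesssim\Lambda_{r+1}\eta^2$ and $P_{13},P_{31}\le\Lambda_{r+1}\eta^3$. Substitute these bounds in (3). ∎

### B.2 Iteration Along the Depth

**Lemma B.2.** Suppose $\|F\|_*\le1$. If $\ell=2$, suppose also that $\langle F\rangle_{11}=O(\eta)$. Then
$$|\Delta_K(F)|\le L^{CK}\eta^{k^\star}\prod_r\Lambda_r^4.$$

*Proof.* Say that layer $r$ has *profile* $(u,v,w)$ if, for all $\|F\|_*\le1$,
$$|\Delta_r(F)|\le M_r\big(\eta^u|\langle F\rangle_{11}|+\eta^v\langle F\rangle_++\eta^w\big),$$
where $M_1=L^C\Lambda_1^3$ and $M_{r+1}=L^C\Lambda_r\Lambda_{r+1}M_r$.

The pair $(Y_1,Y_1')$ is Gaussian with correlation $m$, where $|m|\le\Lambda_1\eta$. Differentiating a Gaussian expectation in $m$ applies $\partial_1\partial_2$ to the integrand. Hence
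$$\Delta_1(F)=m\langle F\rangle_{11}+\tfrac12m^2\langle F\rangle_{22}+O(|m|^3),$$
and layer 1 has profile $(1,2,3)$.

This formula and Lemma B.1, used with $c_*,\|\Delta_r\|\le C$, show that $\|\Delta_r\|\lesssim\Lambda_r\eta$ for every $r$. So $\eta+|c_{11}|\lesssim\Lambda_r\eta$, and Lemma B.1 yields the following rule. If $|c_{11}|$, $c_*$ and $\|\Delta_r\|$ are $O(M_r\eta^x)$, $O(M_r\eta^y)$ and $O(M_r\eta^z)$ respectively, then layer $r+1$ has profile
$$\big(x+1,\ y+2,\ \min(x+2,\,y+3,\,z+4)\big).$$

To find $x,y,z$, apply the profile of layer $r$ to $\phi_r^a\otimes\phi_r^b$. By (1),
$$\langle\phi_r^a\otimes\phi_r^b\rangle_{ij}=(t_{ai}+O(\eta))(t_{bj}+O(\eta)).$$
Note also that $a+b\le5$ forces $\min(a,b)\le2$. We obtain these transitions.

| | Hypothesis | Profile | $(x,y,z)$ | Next profile |
|---|---|---|---|---|
| (a) | none | $(u,u,u)$ | $(u,u,u)$ | $(u+1,u+2,u+2)$ |
| (b) | $t_{11}=0$ | $(u,u+1,u+1)$ | $(u+1,u,u)$ | $(u+2,u+2,u+3)$ |
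| (c) | $t_{11}=t_{21}=0$ | $(u,u+1,u+1)$ | $(u+1,u+1,u)$ | $(u+2,u+3,u+3)$ |
| (d) | $t_{11}=t_{12}=0$ | $(u,u,u+1)$ | $(u+1,u,u)$ | $(u+2,u+2,u+3)$ |
| (e) | $t_{11}=t_{12}=t_{21}=0$ | $(1,2,3)$ | $(3,2,1)$ | $(4,4,5)$ |

A profile remains valid when its entries are lowered. Starting from $(1,2,3)$, the profile at layer $K$ is as follows.

- In rows 1–2, iterating (a) gives $(K,K+1,K+1)$.
- In row 3, alternating (b) and (a) gives $(\lfloor3K/2\rfloor,\lceil3K/2\rceil,\lceil3K/2\rceil)$.
- In row 4, iterating (c) gives $(2K-1,2K,2K)$.
- In row 5, iterating (d) gives $(2K-1,2K-1,2K)$.
- In row 6, applying (e) and then iterating (d) gives $(2K,2K,2K+1)$.

In each row $\min(u+\ell-1,v,w)=k^\star$. Finally, $M_K\le L^{CK}\prod_r\Lambda_r^4$. ∎

### B.3 Proof of Theorem 3.1, Part 1

Let $p(y\mid x)$ be the density of $\psi(x)+\sigma W$, and let $\nu$ be the density of the label. The one-sample likelihood ratio is $\mathcal L_\Theta=p(y\mid Y^{(K)})/\nu(y)$. Define
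$$F(x,x')=\int\frac{p(y\mid x)\,p(y\mid x')}{\nu(y)}\,dy .$$
Since $\mathbb EF(Y_K,Y_K'')=1$,
$$\chi:=\mathbb E_{\mathbb Q}[(\mathcal L_\Theta-1)(\mathcal L_{\Theta'}-1)]=\Delta_K(F).$$
Because $\psi$ and its derivatives are bounded,
$$|\partial_x^jp(y\mid x)|\le Ce^{C|y|-y^2/2\sigma^2}\quad(j\le7),\qquad\nu(y)\ge ce^{-C|y|-y^2/2\sigma^2}.$$
Thus $\|F\|_*\le C$. If $\ell=2$, then $\mathbb E[G\,p(y\mid G)]=0$ for all $y$, so $\langle F\rangle_{11}=0$. Lemma B.2 therefore bounds $\chi$.

Now draw the permutations independently. We use Maurey's inequality [16]: if a function $f$ of a uniform permutation of $[d]$ changes by at most $B$ under each transposition, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-ct^2/(dB^2)}$.

Consider the sum in (2) with $b=1$, conditionally on $\theta_r$. Its mean is $O(\eta^a)$, because $|\sum_i\theta_r'(i)|\le L$. A transposition changes it by $O(\eta^{a+1})$. It is therefore sub-Gaussian at scale $O(\eta^a)$. The case $a=1$ is symmetric. A union bound over $j$ gives $\|\Lambda_r\|_{L^t}\lesssim\sqrt t$ for $t\ge1$. The $\Lambda_r$ are independent, so
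$$\|\chi\|_{L^D}\le(L^CD^2)^K\eta^{k^\star}.$$

Expand the $n$-sample likelihood ratio as
$$\mathbb E_\Theta\sum_{S\subseteq[n]}\prod_{i\in S}\big(\mathcal L_\Theta(X_i,y_i)-1\big).$$
The terms are orthogonal under $\mathbb Q$, and those with $|S|>D$ are orthogonal to $\mathcal V_D$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}V-\mathbb E_{\mathbb Q}V|^2\le\operatorname{Var}_{\mathbb Q}V\,\sum_{t=1}^D\binom nt\mathbb E\chi^t\le\operatorname{Var}_{\mathbb Q}V\,\big(e^{n\|\chi\|_{L^D}}-1\big).$$
Under the stated bound on $n$, the last factor is at most $2\varepsilon$. ∎

## C Proof of the Upper Bounds

### C.1 The Signal Along the Optimal Word

Fix the tabulated word $a$. Since $\zeta_{a_K}\not\equiv0$, Fourier uniqueness gives a frequency $t$ with $\mathbb E[\mathrm{He}_{a_K}(G)e^{it\psi(G)}]\ne0$. Hence, for $T(y)=\cos(ty)$ or $T(y)=\sin(ty)$, the function
$$g^{\rm top}(x)=\mathbb ET(\psi(x)+\sigma W)=e^{-\sigma^2t^2/2}\,T(\psi(x))$$
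satisfies $\langle g^{\rm top}\rangle_{a_K}\neq0$.

Fix a layer $r$ and put $b=a_r$. Among the layers above $r$, let $q$ have letter 1 and $p$ have letter 2. Index the units of layer $r$ accordingly by $(j,m)\in[d]^q\times[d]^p$.

The conditional expectation of $T(y)$, given the inputs below unit $(j,m)$, has the form $g_{j,m}(Y^{(r)}_{j,m})$. Define
$$g_j=d^{-p/2}\sum_mg_{j,m},\qquad\gamma_j=\langle g_j\rangle_b,\qquad\lambda=\sum_j\gamma_j^2 .$$
We only correlate $g_j$ with centered variables, so we discard additive constants in $g_j$ freely.

**Lemma C.1 (No cancellation).** At every layer, $\|g_j\|_*\le L^3|\gamma_j|$ for all $j$, and $\lambda\ge c^Kd^{-p}$.

*Proof.* We descend from layer $K$, where the claim holds for $g^{\rm top}$. At layer $r\ge2$, write $\theta=\theta_r$, and let $R_i$ be the sum defining a unit with its $i$th term removed. Define
$$\mathcal T_ig(x)=\mathbb Eg\big(R_i+\theta_i\phi_{r-1}(x)\big).$$
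Passing to layer $r-1$ replaces each $g=g_j$ by the family $(\mathcal T_ig)_i$ if $a_r=1$, and by $\eta\sum_i\mathcal T_ig$ if $a_r=2$.

By Lemma D.2, for $k=1,2$, the expectation $\mathbb Eg^{(k)}(R_i)$ is within $O(\eta^2\|g\|_*)$ of $\mathbb Eg^{(k)}(Y^{(r)})$. The latter is within $O(\eta\|g\|_*)$ of $\langle g\rangle_k$. With Lemma D.1 and (1), we get, up to additive constants,
$$\mathcal T_ig=\theta_i\big(\langle g\rangle_1\phi+O(\eta\|g\|_*)\big),\qquad\sum_i\mathcal T_ig=\Big(\sum_i\theta_i\Big)\langle g\rangle_1\phi+\tfrac12\langle g\rangle_2\phi^2+O(\eta\|g\|_*).\tag{4}$$

We claim that, for some constant $C_1$, every $g$ at a layer $r<K$ has the form
$$g=\beta\,(\phi^{a_{r+1}}+\alpha\phi+\varrho),\qquad\|\varrho\|_*\le L^{C_1}\eta,\tag{5}$$
with $|\alpha|\le L^{C_1+2}\eta$ in rows 1–4 and $|\alpha|\le L^2$ in rows 5–6.

In rows 5–6, $\langle\phi\rangle_1=\langle\phi\rangle_2=0$. So in every row (5) implies $\langle g\rangle_{a_r}=\beta(t_{a_{r+1}a_r}+O(\eta))$. By admissibility, $\|g\|_*\le L^3|\langle g\rangle_{a_r}|$.

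Given this last inequality at layer $r$, (4) yields (5) at layer $r-1$, with a bound on $\varrho$ that does not involve the previous value of $C_1$. The new coefficient $\beta$ is $\theta_i\langle g\rangle_1$ if $a_r=1$, and $\eta\langle g\rangle_2/2$ if $a_r=2$. The new $\alpha$ is zero if $a_r=1$, and $2(\sum_i\theta_i)\langle g\rangle_1/\langle g\rangle_2$ if $a_r=2$. It remains to bound this ratio.

- If $r=K$, then $\langle g\rangle_1=0$ in rows 1–4, because there $a_K=2$ means $\ell=2$. In rows 5–6, $\langle g\rangle_1/\langle g\rangle_2$ is a constant.
- If $r<K$, then $a_r=2$ forces $t_{11}=0$, so $\langle g\rangle_1=\beta(t_{a_{r+1}1}+\langle\varrho\rangle_1)$. In rows 3–4, $t_{a_{r+1}1}=0$, and the new $|\alpha|$ is at most $CL^{C_1+1}\eta$. In rows 5–6 it is at most $CL$.

This closes the induction. Since $\sum_i\theta_i^2=1$, each step multiplies $\lambda$ by at least $c$ if $a_r=1$, and by at least $c/d$ if $a_r=2$. ∎

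### C.2 Exact Scores for Non-Gaussian Features

Fix a layer $r$ and a small $\tau>0$, and put $\theta=\theta_r$. Suppose the learner has a *student* network of depth $r-1$ that is regular in the sense of Lemma D.3. Suppose its outputs $\hat Z_i$ are within $\delta_{r-1}$ in $L^4$ of the teacher's outputs $Z_i$. For $r=1$, take $\hat Z=X$ and $\delta_0=0$. Put $\delta=\delta_{r-1}+\tau$.

Take $J$ and $c_0$ from Lemma D.3. Let $h$ be the density on $J$ proportional to one arch of a squared cosine, vanishing at both endpoints. Choose a constant $\rho>0$ with $\rho h\le c_0/2$. Cut $J$ into equal cells of length between $\tau/2d$ and $\tau/d$.

Independently for each entry, *mark* a value $\hat Z_i$ in a cell $I$ with probability
$$\frac{\rho\int_Ih}{\Pr(\hat Z_i\in I)}\le\frac12 .$$
Redraw a marked value from $h$ conditioned on $I$, and leave other values unchanged. Call the result $\tilde Z_i$. Each entry is marked with probability $\rho$, and a marked entry has density exactly $h$. We treat the cell probabilities as known until Section C.4. Define
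$$\omega_i=\rho^{-1}\mathbf 1\{i\text{ marked}\},\qquad\xi_i=-\omega_i\,\frac{h'(\tilde Z_i)}{h(\tilde Z_i)},$$
with $\xi_i=0$ for unmarked entries. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le C$.

A *patch* consists of the $d$ entries below one unit of layer $r$, together with their marks. For a centered function $\Psi$ of a patch, let $S_j(\Psi)$ be the average, over a fresh batch of $n$ samples, of
$$T(y)\,d^{-p/2}\sum_m\Psi(\text{patch}_{j,m}).$$
For one patch, write $Y=\theta\cdot Z$ and $\tilde Y=\theta\cdot\tilde Z$.

**Lemma C.2.**

(a) Let $I,I'\subset[d]$ be disjoint, with $|I|=b$ and $|I'|\le1$. Then
$$\mathbb E\Big[g_j(\tilde Y)\prod_{i\in I}\xi_i\prod_{i\in I'}\omega_i\Big]=\Big(\prod_{i\in I}\theta_i\Big)\,\mathbb E\Big[g_j^{(b)}(\tilde Y)\prod_{i\in I\cup I'}\omega_i\Big],$$
and the last expectation equals $\gamma_j(1+O(\eta+\delta))$.

(b) For centered $\Psi$, we have $\mathbb ES_j(\Psi)=\mathbb E[(g_j(\tilde Y)+\epsilon_j)\Psi]$, where $\epsilon_j$ does not depend on $\Psi$ and $\|\epsilon_j\|_{L^2}\lesssim\delta|\gamma_j|$.

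(c) For centered $\Psi_j$, we have $\operatorname{Var}\big(\sum_jS_j(\Psi_j)\big)\le n^{-1}\sum_j\mathbb E\Psi_j^2$.

*Proof.* Rosenthal's inequality and $|\sum_i\theta_i|\le L$ give $\|\tilde Y-Y\|_{L^4}\lesssim\delta$.

The identity in (a) is integration by parts against $h$ in each coordinate of $I$. The weights $\omega_i$ condition at most three coordinates on being marked, which moves $\tilde Y$ by $O(\eta)$ in $L^4$. By the mean value theorem and Lemma D.2, the last expectation is $\gamma_j+O((\eta+\delta)\|g_j\|_*)$. Now apply Lemma C.1.

For (b), a patch depends only on the inputs below its unit and on independent randomness. So $\mathbb ES_j(\Psi)=\mathbb E[g_j(Y)\Psi]$. Take $\epsilon_j=g_j(Y)-g_j(\tilde Y)$, and use the mean value theorem, Hölder's inequality and Lemma C.1.

For (c), bound the variance of one sample by its second moment. Then use $|T|\le1$ and the independence of distinct patches. ∎

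### C.3 Recovery of One Filter

**Proposition C.3.** Suppose $\delta\le L^{-C}$ and
$$n\ge\tau^{-2}\lambda^{-1}d^{\max(1,(q+b)/2)}.\tag{6}$$
From $C\log(d/\tau)$ batches one can compute a unit vector $\hat\theta$ such that $\operatorname{dist}_\pm(\hat\theta,\theta)\lesssim\delta+\sqrt\tau$, with probability $1-O(\tau^{1/4})$.

*Proof.* **Step 1: weak recovery.** Form a $d\times d^{q+b-1}$ matrix $A$, with entries
$$A_{i,j}=S_j(\xi_i)\quad(b=1),\qquad A_{i,(j,l)}=\mathbf 1_{i\ne l}\,S_j(\xi_i\xi_l)\quad(b=2).$$
Let $v_j=\gamma_j$ in the first case and $v_{j,l}=\gamma_j\theta_l$ in the second, so that $\|v\|^2=\lambda$. Then
$$\|\mathbb EA-\theta v^\top\|_F\lesssim(\eta+\delta)\sqrt\lambda.\tag{7}$$
Indeed, Lemma C.2(a) gives the main term entrywise. The omitted entries with $i=l$ contribute $O(\eta\sqrt\lambda)$. The errors $\epsilon_j$ contribute $O(\delta\sqrt\lambda)$, by Bessel's inequality for the orthogonal family $(\xi_i)_i$ or $(\xi_i\xi_l)_{i<l}$.

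Write $\bar A=\mathbb EA$, and let $A'$ come from an independent batch. For fixed unit vectors $x,u$,
$$x^\top(AA'^\top-\bar A\bar A^\top)u=x^\top(A-\bar A)A'^\top u+x^\top\bar A(A'-\bar A)^\top u .$$
Lemma C.2(c) gives $\operatorname{Var}\langle A,B\rangle\le C\|B\|_F^2/n$ for every fixed matrix $B$. So, by (6), the displayed quantity has second moment at most
$$C\big(\lambda/n+d^{q+b-1}/n^2\big)\le C\tau^2\lambda^2/d.\tag{8}$$

By (7), the top eigenvalue of $\bar A\bar A^\top$ is $\lambda(1+O(\eta+\delta))$. Its eigenvector $u_*$ is within $O(\eta+\delta)$ of $\pm\theta$, and the other eigenvalues are $O((\eta+\delta)\lambda)$.

Start from a uniform unit vector $u$. Repeatedly replace it by the normalization of $AA'^\top u$, using fresh batches. Initially $|u\cdot u_*|\ge\tau^{1/4}\eta$, except with probability $C\tau^{1/4}$. By (8) and Chebyshev's inequality, except with probability $C\tau$ per step, the noise has norm at most $\sqrt\tau\lambda$ and component at most $\sqrt\tau\lambda\eta$ along $u_*$.

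On these events, $AA'^\top u$ has component at least $\lambda|u\cdot u_*|/2$ along $u_*$, and orthogonal component at most $\lambda/100$. The new overlap is thus at least $\min(2|u\cdot u_*|,0.95)$. After $C\log(d/\tau)$ steps, $|u\cdot\theta|\ge0.9$. Condition on this $u$.

**Step 2: an exact equation.** For $i\ne l$, define
$$\Psi_{il}=\xi_i\omega_l\quad(b=1),\qquad\Psi_{il}=\xi_i\omega_l\sum_{k\notin\{i,l\}}u_k\xi_k\quad(b=2).$$
By Lemma C.2(a), $\mathbb E[g_j(\tilde Y)\Psi_{il}]=\theta_iB^j_{il}$, where
$$B^j_{il}=B^j_{li}=\gamma_j\big((u\cdot\theta)^{b-1}+O(\eta+\delta)\big).$$
The symmetry in $i$ and $l$ is exact.

Define the matrix-valued function $\Phi$ by $\Phi_{il}=u_l\Psi_{il}$ for $i\ne l$, and $\Phi_{ii}=-\sum_{l\ne i}u_l\Psi_{li}$. The matrix $M_j=\mathbb E[g_j(\tilde Y)\Phi]$ acts by
$$(M_jx)_i=\sum_{l\ne i}u_lB^j_{il}\,(\theta_ix_l-\theta_lx_i).$$
Hence $M_j\theta=0$. By Cauchy–Schwarz, in operator norm,
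$$M_j=\gamma_j\Big((u\cdot\theta)^{b-1}\big(\theta u^\top-(u\cdot\theta)I_d\big)+O(\eta+\delta)\Big).$$

From an independent batch, compute $w_j=S_j(u\cdot\xi)$ if $b=1$, and $w_j=S_j(\sum_{i\ne l}u_iu_l\xi_i\xi_l)$ if $b=2$. Lemma C.2 gives $\mathbb Ew_j=\gamma_j((u\cdot\theta)^b+O(\eta+\delta))$. Set
$$M=\sum_j(\mathbb Ew_j)M_j,\qquad\hat M=\sum_jw_jS_j(\Phi).$$
For $x\perp\theta$, we have $\|\theta(u\cdot x)-(u\cdot\theta)x\|\ge|u\cdot\theta|\|x\|$. Since $0.9^4>0.65$,
$$M\theta=0,\qquad\|Mx\|\ge\tfrac12\lambda\|x\|\quad\text{for }x\perp\theta.\tag{9}$$

**Step 3: strong recovery.** Orthogonality gives $\|\sum_{i\ne l}x_i\Psi_{il}\|_{L^2}\le C\|x\|$ for each $l$. For unit vectors $x,x'$,
$$x^\top\Phi x'=\sum_lu_lx_l'\sum_{i\ne l}x_i\Psi_{il}-\sum_ix_ix_i'\sum_{l\ne i}u_l\Psi_{li},$$
so $\|x^\top\Phi x'\|_{L^2}\le C$ by the triangle inequality. Lemma C.2(b) now gives $\|\mathbb E\hat M-M\|_{\rm op}\lesssim\delta\lambda$.

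Next, $\mathbb E\|w\|^2\lesssim\lambda+d^q/n$ and $\sum_j(\mathbb ES_j(\Phi_{il}))^2\lesssim\lambda\,\mathbb E\Phi_{il}^2$. Condition on $w$ and apply Lemma C.2(c) to each of the two batches. This gives
$$\operatorname{Var}\hat M_{il}\lesssim(\lambda/n+d^q/n^2)\,\mathbb E\Phi_{il}^2.$$
Since $\sum_{i,l}\mathbb E\Phi_{il}^2\le Cd$, (6) implies $\mathbb E\|\hat M-\mathbb E\hat M\|_F^2\lesssim\tau^2\lambda^2$. Therefore $\|\hat M-M\|_{\rm op}\lesssim(\delta+\sqrt\tau)\lambda$, with probability $1-O(\tau)$.

Let $\hat\theta$ be a unit minimizer of $\|\hat Mx\|$. Then $\|M\hat\theta\|\le2\|\hat M-M\|_{\rm op}$, and (9) completes the proof. ∎

### C.4 Proof of Theorem 3.1, Parts 2 and 3

**Testing.** Take $r=1$, so that $2p+q+b=k^\star$, and use the statistic $\langle A,A'\rangle$. For every flat teacher, (7) and Lemma C.2(c) show that it has mean at least $\lambda/2$ and variance at most $C(\lambda/n+d^{q+b}/n^2)$. Under $\mathbb Q$, it has mean zero and variance at most $Cd^{q+b}/n^2$.

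Threshold it at $c^Kd^{-p}/4$, with $c$ from Lemma C.1. By Chebyshev's inequality, $n\ge\varepsilon^{-1}L^{CK}d^{p+(q+b)/2}$ suffices.

**Learning.** Apply Proposition C.3 for $r=1,\dots,K$, using $\lambda\ge c^Kd^{-p}$ to choose $n$. After each layer, branch over both signs of $\hat\theta_r$. Estimate the student's standardizing constants to accuracy $\tau/d$ from simulated inputs. All branches share the same data. A branch is dropped if an estimated standard deviation is below $1/2$ or a marking probability exceeds one.

We analyze the branch whose signs are correct. Write
$$\hat Y-Y=\theta_r\cdot(\hat Z-Z)+(\hat\theta_r-\theta_r)\cdot\hat Z .$$
Rosenthal's inequality, flatness and $|\mathbb E\hat Z_i|\le C/d$ bound its $L^4$ norm by $O(\delta_{r-1}+\|\hat\theta_r-\theta_r\|)$. Since $\phi$ is Lipschitz, the student's and teacher's standardizing constants differ by the same order, plus $\tau/d$. Thus
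$$\delta_r\lesssim\delta_{r-1}+\|\hat\theta_r-\theta_r\|+\tau\lesssim\delta_{r-1}+\sqrt\tau.\tag{10}$$
All feature and filter errors are therefore at most $L^{CK}\sqrt\tau$.

Choose $\tau=(\varepsilon L^{-C'K})^4$ with $C'$ large. By induction, the student stays regular and $\delta\le L^{-C}$, so Proposition C.3 applies at every layer. Its failure probabilities sum to at most $\varepsilon/3$. The final filter errors and prediction error are at most $\varepsilon/2$.

The power of $d$ required by (6) is $p+\max(1,(q+b)/2)$. This equals $(a_r+\dots+a_K)/2$, unless $q+b=1$, when it is larger by $1/2$. It is therefore at most $k^\star/2$, except when $r=1$ and $a=12\cdots2$. This gives the stated sample size.

Cell probabilities are at least $c_0\tau/2d$. Simulation estimates all of them to relative accuracy $\varepsilon/(CNn_{\rm tot})$ in polynomial time, where $n_{\rm tot}$ is the total sample size. Couple the actual marks with the ideal ones. With probability at least $1-\varepsilon/3$, all simulations on the correct branch succeed and all marks agree.

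Finally, select the candidate with the least squared error on $C\varepsilon^{-4}(K+\log(1/\varepsilon))$ fresh samples. The predictors are bounded, so differences of losses are sub-Gaussian. A union bound over the $2^K$ candidates gives prediction error at most $\varepsilon$, except with probability $\varepsilon/3$. Since $2^K$ and $L^{CK}$ are polynomial in $N$, so is the running time. ∎

The first inequality in (10) also shows that $\Theta\mapsto f_\Theta\in L^2$ is $L^{CK}$-Lipschitz on flat filters. A constant-accuracy net thus has size $\exp(CK^2d\log L)$. Selecting from it in the same way proves the statistical bound quoted in Section 3.1.

### C.5 Proof of Proposition 3.2

Let constants depend on $K$. In the unstandardized model, let $m_r$ and $\sigma_r$ be the mean and standard deviation of $Y^{(r)}$. Then $m_1=0$, $\sigma_1=1$, and
$$m_{r+1}=\Big(\sum_i\theta_{r+1}(i)\Big)\mathbb E\phi(Y^{(r)}),\qquad\sigma_{r+1}^2=\operatorname{Var}\phi(Y^{(r)}).$$
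Induction with Rosenthal's inequality and Lemma D.2 gives bounded moments and $|m_r|+|\sigma_r-1|\lesssim\eta$. The model is therefore a standardized network with activations $\phi(m_r+\sigma_r\,\cdot)$ and link $\psi(m_K+\sigma_K\,\cdot)$, and (1) still holds.

The Gaussian coefficients at the top layer change by $O(\eta)$. Lemma B.2 allows this, and so does the bound on $\alpha$ in (5), after enlarging $C_1$. The proofs of parts 1 and 2 are otherwise unchanged. For part 3, run the same algorithm. The mismatch of activations adds $O(\eta)$ to (10), and hence $L^C\eta$ to the final errors. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Taylor expansion without loss).** Let $\|F\|_*\le1$ and $\mathbb E|R|^7\le C$. Let $B$ be diagonal with $\|B\|\le\epsilon\le1$, and let $1\le m\le6$. Then $z\mapsto\mathbb EF(R+Bz)$ differs from its Taylor polynomial of degree $m-1$ at zero by a function of norm at most $C\epsilon^m$.

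*Proof.* The function $x\mapsto\mathbb EF(R+x)$ has norm at most $C$. Let $\varrho$ be its Taylor remainder. Treating $|x|\le1$ and $|x|>1$ separately gives
$$|\partial^\alpha\varrho(x)|\le C\big(|x|^{(m-|\alpha|)_+}+|x|^7\big)\qquad(|\alpha|\le7).$$
Put $x=Bz$ and multiply by $\epsilon^{|\alpha|}$. The result is at most $C\epsilon^m(1+|z|)^7$. ∎

**Lemma D.2 (Lindeberg replacement).** Let $V_i=B_iU_i$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$, with $\mathbb E|U_i|^{10}\le C$, $\sum_i\|B_i\|^2\le C$ and $\|B_i\|\le\epsilon\le1$. Suppose the derivatives of $H$ up to order three are bounded by $(1+|x|)^7$. Replacing $V_i$ by another such vector $V_i'=B_iU_i'$ changes $\mathbb EH(\sum_iV_i)$ by at most
$$C\big(\|\operatorname{Cov}V_i-\operatorname{Cov}V_i'\|+\|B_i\|^3\big).$$
In particular, deleting one term costs $C\epsilon^2$. Replacing the sum by a Gaussian with the same covariance costs $C\epsilon$.

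*Proof.* Expand to second order in the $i$th term. The linear term has mean zero, and the sum of the other terms has bounded seventh moment by Rosenthal's inequality. For the last claim, replace the terms one at a time. ∎

**Lemma D.3 (Regularity at every depth).** There are constants $\eta_0,c_0,C>0$ and a compact interval $J$, depending only on $\phi$, with the following property. Call a network *regular* if $\|\theta_r\|_\infty\le\eta_0$ and $\mu_r,s_r$ are within $1/d$ of the mean and standard deviation of $\phi(Y^{(r)})$, for every $r$. In a regular network with $d\ge d_0$:

1. $\mathbb E|Y^{(r)}|^{32}+\mathbb E|Z^{(r)}|^{32}\le C$ and $|\mu_r|+|s_r-1|\le C\|\theta_r\|_\infty$.
2. $\Pr(Z^{(r)}\in I)\ge c_0|I|$ for every Borel set $I\subset J$ and every $r\ge0$.

*Proof.* (1) Suppose $Z^{(r-1)}$ has 32nd moment at most $M$, and mean and variance within $C/d$ of $0$ and $1$. Then $|\mathbb EY^{(r)}|\le C\eta\le C\|\theta_r\|_\infty$. Rosenthal's inequality gives
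$$\mathbb E|Y^{(r)}|^{32}\le C_1(1+\eta_0^{30}M),$$
with $C_1$ absolute. Lemma D.2, applied to $\phi$ and $\phi^2$, gives $|\mu_r|+|s_r-1|\le C(M)\|\theta_r\|_\infty$.

For $\eta_0$ small in terms of $M$, these two bounds are at most $2C_1$ and $1/2$. Since $\phi$ is Lipschitz, $\mathbb E|Z^{(r)}|^{32}\le C_2$ with $C_2$ independent of $M$. The mean and variance hypotheses also pass to $Z^{(r)}$. Taking $M=\max(C_2,\mathbb EG^{32})$ closes the induction.

(2) Choose a compact interval $I_0$ on which $\phi'\ne0$, and a compact interval $J$ in the interior of $\phi(I_0)$. Let $\varphi$ be the Gaussian density. If the law of $Y^{(r)}$ dominates $\varphi/2$ on $I_0$, a change of variables proves the claim for $Z^{(r)}$. The resulting $c_0$ depends only on $\phi$, and we decrease it so that the claim also holds for $Z^{(0)}$.

It remains to deduce this domination from the claim for $Z^{(r-1)}$. Each entry of $Z^{(r-1)}$ can be generated as a uniform variable on $J$ with probability $c_0|J|$, and from another law otherwise. Split the coordinates into two groups, each of squared weight at least $1/3$. By Chebyshev's inequality, outside an event of probability $C\eta_0^2$, the uniform coordinates in each group have squared weight at least $c$.

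Condition on which coordinates are uniform. In each group their weighted sum has a log-concave density with variance bounded below. Such a density is bounded and, being unimodal, has bounded total variation. The convolution of the two densities is therefore $C$-Lipschitz.

So the law of $Y^{(r)}$ is a $C$-Lipschitz density $f$ plus a positive measure of mass at most $C\eta_0^2$. By the Berry–Esseen theorem, $f-\varphi$ integrates to at most $C\eta_0$ in absolute value on every interval. The Lipschitz bound then gives $\|f-\varphi\|_\infty\le C\sqrt{\eta_0}$. For small $\eta_0$, we conclude that $f\ge\varphi/2$ on $I_0$. ∎
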